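\documentclass[11pt,letterpaper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\calF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\vol}{\mathrm{vol}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Stability of the Segal-Bargmann Encoder]{Two Phase Transitions in the Stability of the Segal-Bargmann Encoder}
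\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Segal-Bargmann neural operator encodes a polynomial of degree $k$ on $\C^n$, which has $M=\binom{n+k}{n}$ coefficients, from $L$ independent Christoffel samples. General theory guarantees stability for all inputs at once when $L\gtrsim M\log M$. We find the limits of both extreme eigenvalues of the encoder when $L/M\to\delta>1$. The smallest one equals the Bai-Yin edge $(1-\delta^{-1/2})^2$ up to degrees that are doubly exponential in $n$. It falls to zero in the window $\log\log M=n+x\sqrt n$, following an explicit function of the normal distribution function. The largest one is a step function of $\gamma=\lim\log k/\log n$, with jumps at the integers above $1+\sqrt\delta$, and it diverges for superpolynomial degrees. In particular, least squares with independent Christoffel samples needs no logarithmic oversampling once $n\geq(1+\epsilon)\log\log M$, and this threshold is sharp.
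\end{abstract}
\maketitle

\section{Introduction}
Let $V$ be the space of polynomials of degree at most $k\geq1$ in the Bargmann-Fock space $\calF^2_a(\C^n)$, and let $M=\dim V$. Let $\mathbf e(z)\in\C^M$ be the vector of normalized monomials and $\mu_a$ the Gaussian measure. The neural operator of Xu, Castrill\'on-Cand\'as, Kon and Bai \cite{XCKB} rests on the following encoder. One draws complex probes $Z_1,\dots,Z_L$ independently from the Christoffel distribution $M^{-1}|\mathbf e|^2d\mu_a$, and estimates the coefficient vector $\mathbf c$ of $F\in V$ by
\begin{equation}\label{eq:G}
\hat{\mathbf c}=\frac ML\sum_{l=1}^L\frac{\overline{\mathbf e(Z_l)}F(Z_l)}{|\mathbf e(Z_l)|^2}=G\mathbf c,
\qquad G=\frac ML\sum_{l=1}^L\frac{\overline{\mathbf e(Z_l)}\,\mathbf e(Z_l)^t}{|\mathbf e(Z_l)|^2}.
\end{equation}
For a fixed input and exact probe values, the proof of \cite[Theorem 5.1]{XCKB} gives $\E|\hat{\mathbf c}-\mathbf c|^2\leq\frac{M-1}{L}|\mathbf c|^2$, in which $n$ does not appear. A neural operator, however, draws its probes once and keeps them for every input.
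\medskip

{\bf Question}: If $L$ is proportional to $M$, is one draw of the probes good for all inputs at once? Does the spatial dimension enter the answer?
\medskip

The question concerns the extreme eigenvalues of $G$. The smallest decides whether the input can be decoded stably, and $\|G-I\|$ is the worst relative error of (\ref{eq:G}). The general estimates require $L\gtrsim M\log M$ in every dimension. We show that the dimension does enter, and that high dimension helps. Let $n$ and $k$ vary so that $M\to\infty$, let $L/M\to\delta\in(1,\infty)$, and let $\Phi$ be the standard normal distribution function. The limits below hold in probability.

(a) Suppose that $(\log\log M-n)/\sqrt n\to x\in[-\infty,\infty]$. Theorem \ref{thm:min} states that
\[
\lmin(G)\to(1-b)\Big(1-\frac1{\delta b}\Big),\qquad b=\max\{\Phi(x),\delta^{-1/2}\}.
\]
For $\Phi(x)\leq\delta^{-1/2}$ this is $(1-\delta^{-1/2})^2$, the value for a Gaussian matrix of the same shape. For $x=\infty$ it is zero.

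(b) Suppose that $\log k/\log(n+1)\to\gamma$, where $\gamma$ is finite and is not one of the integers above $1+\sqrt\delta$. Theorem \ref{thm:max} states that
\[
\lmax(G)\to\frac\kappa\delta+\frac{\kappa}{\kappa-1},\qquad\kappa=\max\{\lfloor\gamma\rfloor,1+\sqrt\delta\}.
\]
For $\kappa=1+\sqrt\delta$ this is again the Gaussian value $(1+\delta^{-1/2})^2$. If $\gamma=\infty$, then $\lmax(G)\to\infty$.

(c) The two transitions are far apart. For degrees that are superpolynomial in $n$ but below $\exp(e^{(1-\epsilon)n})$, the worst error of (\ref{eq:G}) diverges. In the same range, least squares on the same probes is within a constant factor of best approximation, for every $\delta>1$. See Corollaries \ref{cor:ls} and \ref{cor:enc}.
\medskip

The transition in (a) is caused by balls that contain no probe, and the one in (b) by probes that nearly coincide. Most of our work is to show that no other configuration does worse.

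In \S2 we review earlier results. In \S3 we collect the estimates on the Bargmann-Fock space and compute spectral measures at a fixed vector. We prove (a) in \S4 and (b) in \S5. A moment estimate is proved in the Appendix.

\section{Related Work in Random Sampling}

\subsection{Christoffel sampling}
Cohen and Migliorati \cite{CM} proved that $O(M\log M)$ independent Christoffel samples suffice in every space of dimension $M$; see also the survey \cite{Adcock}. The coupon collector example shows that some spaces need the logarithm. It can be removed by subsampling or by dependent designs \cite{BSS,CD}. We leave the independent sample unchanged.

\subsection{Extreme eigenvalues of sample covariance matrices}
The edges $(1\pm\delta^{-1/2})^2$ are those of Bai and Yin \cite{BY}. Srivastava and Vershynin \cite{SV} randomized the barrier method of \cite{BSS}. Chafa\"i and Tikhomirov \cite{CT} refined their argument to obtain the exact edges for vectors with dependent coordinates. These two papers require at least uniform integrability of the squared one-dimensional marginals. For (\ref{eq:G}) with $k\geq n$, this fails already in the direction of the constant function. Tropp's comparison theorem \cite{Tropp} needs no such assumption, but it does not give the exact edge: for Wishart matrices it yields $1-2\delta^{-1/2}$. Related tensor models are studied in \cite{AHH}, which finds the largest eigenvalue at fixed order, and in \cite{ChM,Yuan}, which concern the limiting spectral distribution.

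\subsection{Outliers}
For $n=1$, our matrix is a finite version of the lowest Landau level with Poisson point impurities, whose density of states was computed in \cite{BGI}. The limits in (a) and (b) have the algebraic form of finite rank outliers \cite{BBP}, although nothing is planted here. Outliers created by rare local configurations also occur in critical random graphs \cite{ADK}. We know of no earlier determination of either transition.

\subsection{Methods}
Our proofs use matrix-valued barriers in the spirit of \cite{BSS,SV}. The barriers move so that the resolvent is nearly a martingale, as in the method of random characteristics \cite{vSW}. Lemma \ref{lem:loc} adapts the IMS localization formula for Schr\"odinger operators \cite{CFKS}.

\section{The Bargmann-Fock Space and Christoffel Sampling}
By dilation, the law of $G$ does not depend on $a$, so we take $a=1$ and write $\calF=\calF^2_1(\C^n)$. Inner products are linear in the second argument, and a scalar added to an operator means that multiple of the identity. Let $\vol$ be Lebesgue measure on $\C^n$ divided by $\pi^n$, so that a ball of radius $r$ has volume $r^{2n}/n!$. Let $\Gamma_s$ denote a Gamma random variable of shape $s$. Constants $c,C>0$ may depend on fixed parameters such as $\delta$, but not on $n$ or $k$. ``With high probability'' means with probability tending to one.

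\begin{definition}
The coherent state at $z$ is $\varphi_z(w)=e^{w\cdot\bar z-|z|^2/2}$. For $F\in\calF$ and a bounded function $\chi$, set
\[
u_F(z)=|\ip{\varphi_z}{F}|^2=|F(z)|^2e^{-|z|^2},\qquad T_\chi=\int\chi(z)\varphi_z\varphi_z^*\,d\vol(z),\qquad T_\Omega=T_{\mathbf 1_\Omega}.
\]
Let $P$ be the orthogonal projection onto $V$, and set
\[
\omega(z)=\|P\varphi_z\|^2=\PP(\mathrm{Poisson}(|z|^2)\leq k),\qquad\psi_z=\frac{P\varphi_z}{\sqrt{\omega(z)}},\qquad d\mu=\omega\,d\vol .
\]
\end{definition}
Then $T_1=I$, $|\ip{\varphi_z}{\varphi_w}|=e^{-|z-w|^2/2}$, and $\int\psi_z\psi_z^*d\mu=I$ on $V$. The Christoffel distribution is $\mu/M$, and $G=\frac ML\sum_l\psi_{Z_l}\psi_{Z_l}^*$. By Chebyshev's inequality,
\begin{equation}\label{eq:bulk}
\omega(z)\to1\quad\text{and}\quad\|\psi_z-\varphi_z\|\to0\qquad\text{as }k\to\infty,\text{ uniformly for }|z|^2\leq k/2 .
\end{equation}

We use two known inequalities. For integers $p\geq1$,
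\begin{equation}\label{eq:carlen}
\sup_z u_F(z)^p\leq p^n\int u_F^p\,d\vol\leq\|F\|^{2p}.
\end{equation}
The left half is the reproducing kernel bound for $F^p$, and the right half is a case of Carlen's inequality \cite{Carlen}. The Faber-Krahn inequality of Nicola and Tilli \cite{NT} states that
\begin{equation}\label{eq:FK}
\|T_\Omega\|\leq\PP\big(\Gamma_n\leq(n!\,\vol(\Omega))^{1/n}\big).
\end{equation}
If $n\to\infty$ and $\log\vol(\Omega)\leq n+x\sqrt n+o(\sqrt n)$, then the right side is at most $\Phi(x)+o(1)$, by Stirling's formula and the central limit theorem.

\begin{definition}
Let $\Pi$ be a Poisson process on $[0,\delta]\times\C^n$ with intensity $dt\,d\mu$, and let
\[
S=\sum_{(t,z)\in\Pi}\psi_z\psi_z^* .
\]
\end{definition}
With high probability, a sample of size $L$ can be coupled to lie between the Poisson samples with parameters $\delta\pm\epsilon$. Eigenvalues increase with the sample, and our bounds are continuous in $\delta$. It is therefore enough to prove them for $S/\delta$ in place of $G$.

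We use the Mecke formula and the Poincar\'e inequality for $\Pi$ \cite{LP}, and two facts about point processes.
\begin{itemize}
\item Under $\QQ=\PP(\cdot\mid E)$, the process $\Pi$ has a predictable intensity $\alpha_t(z)\,dt\,d\mu$, and $\E_\QQ\iint(\alpha\log\alpha-\alpha+1)\,d\mu\,dt=\log(1/\PP(E))$ \cite{Jacod,Leonard}. In particular,
\begin{equation}\label{eq:entropy}
\E_\QQ\iint(1-\alpha)_+^2\,d\mu\,dt\leq2\log(1/\PP(E)).
\end{equation}
\item Let $N$ be a complex martingale with $N_0=0$, jumps at most $\beta$, and predictable quadratic variation at most $v$. Freedman's inequality \cite{vdG} gives $\PP(\sup|N|\geq s)\leq4\exp(-cs^2/(v+\beta s))$.
\end{itemize}

\subsection{Moment estimates}
Set
\[
a_q=\sup_{F\in V,\ \|F\|=1}\int|\ip{\psi_z}{F}|^{2q}d\mu(z),\qquad h=\sum_{s=1}^{n-1}\frac k{k+s}.
\]
\begin{lemma}\label{lem:moment}
For every integer $q\geq2$ we have $a_q\leq(qk+1)^qq^{-h}$.
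\end{lemma}
The proof is in the Appendix. Note that $h\to\infty$ as $n\to\infty$. If $k\leq n$, then $h\geq k\log\frac{k+n}{k+1}$, so $k$ and $\log M$ are $O(h)$. If $k\geq n$, then $\frac{n-1}2\leq h\leq n$ and $n\log(k/n)\leq\log M\leq n\log(2ek/n)$. Hence, for $k\leq n^{O(1)}$ and large $n$,
\begin{equation}\label{eq:poly}
\log k=O(\log h),\qquad\log M=O(h\log h),\qquad a_2\leq e^{-h/2}.
\end{equation}

For $k\geq n^6$ we work in a slightly larger space. Let $J=\lfloor\sqrt k/n^2\rfloor$, let $V'$ be the space of polynomials of degree at most $k+J$, and let $P'$ be the projection onto $V'$. The set $D=\{\omega\geq1/n\}$ is a ball, contained in $\{|z|^2\leq2k\}$ for $n\geq2$. For a subspace $W\subset V'$ and $z\in D$, put
\begin{equation}\label{eq:y}
y_z=P_W\varphi_z/\sqrt{\omega(z)}.
\end{equation}

\begin{lemma}\label{lem:D}
Let $k\geq n^6$ and $n\to\infty$. Uniformly in $W\subset V'$ and in unit vectors $v\in W$:
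\begin{enumerate}
\item[(i)] $\|y_z\|^2\leq1+1/n$ on $D$, $\ \int_{D^c}u_v\,d\vol\leq3/n$, and $\int_D|\ip{y_z}{v}|^4d\mu\leq n2^{-n}$.
\item[(ii)] If $\vol(\Omega)\leq e^{(1+o(1))n}$, then $\int_D\ip{y_z}{T_\Omega y_z}\,u_v(z)\,d\vol(z)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A Poisson variable takes any given value $i>k$ with probability at most $k^{-1/2}$. So $\|P'\varphi_z\|^2\leq\omega(z)+n^{-2}$, which gives the first bound. Let $r$ be the radius of $D$. The operator $T_{D^c}$ is diagonal in the monomial basis, and its eigenvalues on $V'$ are at most
\[
\PP(\Gamma_{n+k+J}>r^2)=\PP(\mathrm{Poisson}(r^2)<n+k+J)\leq\frac1n+\frac{n+J}{\sqrt k}\leq\frac3n .
\]
The last bound follows from (\ref{eq:carlen}) with $p=2$.

(ii) Let $g(z)=e^{-|z|^2}$, a probability density for $\vol$. The density $g*g$ is radially decreasing, so among sets of a given volume it gives most mass to a centered ball. Thus $\mathbf 1_\Omega*g*g\leq\PP(2\Gamma_n\leq(1+o(1))n)\leq e^{-cn}$. By Cauchy-Schwarz,
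\[
\tr T_\Omega^2=\int_\Omega\mathbf 1_\Omega*g\,d\vol\leq\vol(\Omega)^{1/2}\Big(\int_\Omega\mathbf 1_\Omega*g*g\,d\vol\Big)^{1/2}\leq e^{(1-c')n}.
\]
Moreover $\int_D\ip{y_z}{T_\Omega y_z}^2d\mu\leq2\int_D\ip{y_z}{T_\Omega^2y_z}d\mu\leq2\tr T_\Omega^2$. So the set of $z\in D$ with $\ip{y_z}{T_\Omega y_z}>1/n$ has volume at most $2n^3e^{(1-c')n}$. By (\ref{eq:FK}), the integral of $u_v$ over this set tends to zero. Since $\ip{y_z}{T_\Omega y_z}\leq2$ on $D$, the claim follows.
\end{proof}
Part (i) with $W=V$ gives $a_2\leq n2^{-n}+3/n$. Together with (\ref{eq:poly}), this shows that $a_2\to0$ whenever $n\to\infty$.

\subsection{The spectral measure at a fixed vector}
The Marchenko-Pastur law $\nu_\delta$ has support $[(\sqrt\delta-1)^2,(\sqrt\delta+1)^2]$. Its transform $m(\tau)=\int(s+\tau)^{-1}d\nu_\delta(s)$ satisfies
\begin{equation}\label{eq:MP}
-\tau=\frac\delta{1+m}-\frac1m .
\end{equation}
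As $-\tau$ increases from $-\infty$ to the lower edge, $m$ increases from $0$ to $1/(\sqrt\delta-1)$. As $-\tau$ increases from the upper edge to $\infty$, $-m$ decreases from $1/(\sqrt\delta+1)$ to $0$.

\begin{proposition}\label{prop:iso}
Let $n\to\infty$. Suppose that $\Omega$ is empty, or that $k\geq n^6$ and $\vol(\Omega)\leq e^{(1+o(1))n}$. Let $S^\Omega$ be $S$ with the points in $\Omega$ deleted. Let $F\in V$ be deterministic unit vectors with $\|PT_\Omega F-\beta F\|\to0$ for a constant $\beta$. Then the spectral measure of $S^\Omega$ at $F$ converges weakly, in probability, to the law whose transform for large $\tau$ is
\begin{equation}\label{eq:transform}
\Big(\frac1{m(\tau)}-\frac{\delta\beta}{1+m(\tau)}\Big)^{-1}.
\end{equation}
In particular, the limit is $\nu_\delta$ when $\Omega$ is empty.
\end{proposition}
\begin{proof}
Fix $\tau>\sqrt\delta$, and let $R=(S^\Omega+\tau)^{-1}$ and $m=m(\tau)$. Adding a point $z$ changes $\ip u{Ru}$ by at most $|\ip{\psi_z}{Ru}|^2$. The Poincar\'e inequality therefore gives $\operatorname{Var}\ip u{Ru}\leq\delta a_2\tau^{-4}\to0$, uniformly in unit vectors $u$. By the Mecke and Sherman-Morrison formulas,
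\[
I=\tau\E R+\delta\int_{\Omega^c}\psi_z\psi_z^*\,\E\frac R{1+\ip{\psi_z}{R\psi_z}}\,d\mu(z).
\]
By Cauchy-Schwarz, replacing the denominator by its mean changes the right side by $O(\sqrt{a_2})$ in norm. Hence $\E R=\Theta(\E R)+o(1)$, where
\[
\Theta(B)=\Big(\tau+\delta\int_{\Omega^c}\frac{\psi_z\psi_z^*}{1+\ip{\psi_z}{B\psi_z}}d\mu(z)\Big)^{-1}.
\]
On positive matrices, $\Theta$ has Lipschitz constant at most $\delta/\tau^2<1$. Put
\[
\hat R=\Big(\tau+\frac{\delta(I-PT_\Omega P)}{1+m}\Big)^{-1}=\Big(\frac1m-\frac{\delta PT_\Omega P}{1+m}\Big)^{-1}.
\]
Then $0\leq\hat R-m\leq CPT_\Omega P$, so Lemma \ref{lem:D} with $W=V$ gives $\Theta(\hat R)=\hat R+o(1)$. For empty $\Omega$ this holds with no error. Thus $\E R=\hat R+o(1)$, and $\ip F{RF}$ converges in probability to (\ref{eq:transform}). The spectral measures are tight because $\E\ip F{S^\Omega F}\leq\delta$, and a law on $[0,\infty)$ is determined by its transform on a half-line.
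\end{proof}

\section{The Smallest Eigenvalue and the Doubly Exponential Threshold}

\subsection{A barrier for an arbitrary point process}
The following lemma assumes no independence, because we will apply it after conditioning on a rare event.

Let $\nu$ be a finite measure and $(y_z)$ a bounded family of vectors in a Hilbert space of dimension $d$. Assume that $H:=\int y_zy_z^*d\nu\leq I$, and that $\int|\ip{y_z}v|^4d\nu\leq\rho$ for all unit vectors $v$. Define the positive map
\[
\Psi(B)=\int\ip{y_z}{By_z}\,y_zy_z^*\,d\nu(z).
\]

\begin{lemma}\label{lem:barrier}
Consider a point process on the time interval $[0,\delta]$ with predictable intensity $\alpha_t(z)\,dt\,d\nu$. Let $m>0$ and $\eta\in(0,1)$, and let $A_0>0$ be a deterministic matrix with $\Psi(A_0^{-1})\leq mH+\eta$. With probability at least $1-de^{-\eta^4/\rho}$, every unit vector $v$ satisfies
\[
\sum_{(t,z)}|\ip{y_z}v|^2\geq\frac{\delta\ip v{Hv}}{1+m}-\ip v{A_0v}-\iint(1-\alpha_t(z))_+|\ip{y_z}v|^2d\nu\,dt-C\eta ,
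\]
where the sum runs over the points of the process and $C=C(\delta,m)$.
\end{lemma}
\begin{proof}
After thinning the process, we may assume that $\alpha\leq1$. We define a process $A_t$ starting at $A_0$. Write $R=A^{-1}$ and
\[
g_t(z)=\frac1{1+\ip{y_z}{(R_t+\eta^2R_t^2)y_z}},\qquad B_t=\int\alpha_tg_t\,y_zy_z^*\,d\nu\leq I .
\]
Between points let $\dot A=\eta-B$. At a point $z$, add $y_zy_z^*/(1+\eta^2\|Ry_z\|^2)$ to $A$, with $R$ taken just before the jump. Since $g(z)y_zy_z^*\leq A$, we have $\dot A\geq-\|\nu\|A$, so $A$ stays positive definite. Positivity of $A_\delta$ gives
\begin{equation}\label{eq:path}
\sum y_zy_z^*\geq\int_0^\delta B_t\,dt-A_0-\delta\eta .
\end{equation}

Between points, $\dot R=RBR-\eta R^2$. At a point, $R$ decreases by $U=g(z)Ry_zy_z^*R$, which has rank at most one and norm at most $\eta^{-2}$. By Cauchy-Schwarz, $\|\Psi(U)\|\leq\rho\eta^{-2}$. With $\theta=\eta^3/\rho$, it follows that
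\[
e^{-\theta\Psi(U)}\leq I-\theta(1-\eta/2)\Psi(U).
\]
Set $K_t=\Psi(R_t-R_0+\frac\eta2\int_0^tR_s^2ds)$. By the Golden-Thompson inequality, the total drift of $\tr e^{\theta K_t}$, including the mean effect of the jumps, is at most
\[
\frac{\theta\eta}2\tr\big[e^{\theta K}\Psi(RBR-R^2)\big]\leq0 .
\]
So $\tr e^{\theta K_t}$ is a nonnegative supermartingale starting at $d$. With the stated probability, $K_t\leq\eta$ for all $t$. On this event,
\[
\Psi(R_t)\leq mH+2\eta\quad\text{for all }t,\qquad\eta^2\,\Psi\Big(\int_0^\delta R_t^2dt\Big)\leq2\eta(m+2).
\]
The tangent line inequality $\frac1{1+s}\geq\frac1{1+m}-\frac{s-m}{(1+m)^2}$ now gives $\iint g_ty_zy_z^*\,d\nu\,dt\geq\frac{\delta H}{1+m}-C\eta$. Since $\alpha g\geq g-(1-\alpha)$, the lemma follows from (\ref{eq:path}).
\end{proof}

\subsection{Large deviations on a small subspace}
In this subsection we assume that $n\to\infty$ and $k\geq n^6$, and that for a fixed $x\in\R$,
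\[
\log M\leq\Lambda:=e^{n+x\sqrt n}.
\]
On the whole space $\calF$, define
\[
S_D=\sum_{(t,z)\in\Pi,\ z\in D}\frac{\varphi_z\varphi_z^*}{\omega(z)},\qquad\lambda(W)=\inf_{v\in W,\ \|v\|=1}\ip v{S_Dv}.
\]

\begin{proposition}\label{prop:LD}
Fix $\epsilon>0$ and $m>0$ with $\delta\Phi(x)/(1+m)<1/m$. For large $n$, every deterministic subspace $W\subset V'$ with $\log\dim W\leq3n^3$ satisfies
\[
\PP\Big(\lambda(W)\leq\frac\delta{1+m}-\frac1m-\epsilon\Big)\leq e^{-4\Lambda}.
\]
\end{proposition}
\begin{proof}
Suppose that this event $E$ has probability greater than $e^{-4\Lambda}$ along a sequence. On $E$, let $v$ be a measurably chosen unit minimizer. We first fix the region where $u_v$ is large, and then build that region into the initial barrier.

{\it Step 1: A gap in the values of $u_v$.} Let $\theta_i=n^{5i}\Lambda$ for $0\leq i\leq\lceil n^{1/4}\rceil$. The bands $\{\theta_{i+1}^{-1}<u_v\leq\theta_i^{-1}\}$ are disjoint, so $u_v$ has integral at most $n^{-1/4}$ over one of them. We restrict $E$ to the most likely such index $i$ and put $\theta=\theta_i$. Then $\log\theta=n+x\sqrt n+o(\sqrt n)$.

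{\it Step 2: A net.} Let $\|w\|_*=\sup_z u_w(z)^{1/2}$, and let $\xi$ be a standard complex Gaussian vector in $W$. The function $\|P_W\varphi_z\|^2$ is at most one and has integral $\dim W$. So (\ref{eq:carlen}) gives $\E\|\xi\|_*^{2p}\leq p^np!\dim W$, and the choice $p=n^3$ gives $\E\|\xi\|_*^2\leq Cn^3$.

The dual Sudakov inequality \cite{PTJ} states that the Euclidean unit ball has an $s$-net for $\|\cdot\|_*$ of size at most $\exp(C(\E\|\xi\|_*)^2/s^2)$. Take $s=\frac12\theta^{-1/2}$, and restrict $E$ further to the most likely net point $v'$ within distance $s$ of $v$. The resulting event $E'$ satisfies
\begin{equation}\label{eq:Eprime}
\PP(E')\geq e^{-Cn^3\theta}.
\end{equation}
The deterministic set $\Omega=\{z\in D:u_{v'}(z)>1/(4\theta)\}$ has volume at most $4\theta$. On $E'$ we have $u_v\leq1/\theta$ throughout $D\setminus\Omega$.

{\it Step 3: The barrier.} We apply Lemma \ref{lem:barrier} under $\QQ=\PP(\cdot\mid E')$, with the vectors (\ref{eq:y}), with $\nu$ the restriction of $\mu$ to $D\setminus\Omega$, and with
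\[
A_0=\frac1m-\frac\delta{1+m}P_WT_\Omega P_W .
\]
By (\ref{eq:FK}) and the choice of $m$, we have $A_0\geq c>0$. Hence $A_0^{-1}\leq m+CP_WT_\Omega P_W$. Lemma \ref{lem:D} gives $\Psi(A_0^{-1})\leq mH+o(1)$ and $\ip v{(H+T_\Omega)v}\geq1-3/n$, and it allows $\rho=n2^{-n}$. So for fixed $\eta$, with $\QQ$-probability tending to one,
\begin{equation}\label{eq:almost}
\ip v{S_Dv}\geq\frac\delta{1+m}-\frac1m-\iint(1-\alpha)_+|\ip{y_z}v|^2d\nu\,dt-C\eta-o(1).
\end{equation}

The band of Step 1 contributes at most $\delta n^{-1/4}$ to the double integral. On the rest of $D\setminus\Omega$ we have $|\ip{y_z}v|^2\leq nu_v(z)\leq n^{-4}\theta^{-1}$. By Cauchy-Schwarz, (\ref{eq:entropy}) and (\ref{eq:Eprime}), the contribution of that part has $\QQ$-expectation at most
\[
(Cn^3\theta)^{1/2}(\delta n^{-4}\theta^{-1})^{1/2}\to0 .
\]
For $C\eta<\epsilon$, inequality (\ref{eq:almost}) contradicts $\QQ(E)=1$.
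\end{proof}

\begin{lemma}\label{lem:loc}
There are at most $M^3$ deterministic subspaces $W_i\subset V'$, each with $\log\dim W_i\leq3n^3$, such that with high probability
\[
\min_i\lambda(W_i)^{1/2}\leq(1+o(1))\lmin(S)^{1/2}+o(1).
\]
\end{lemma}
\begin{proof}
At most $(Ck)^n\leq M^3$ unit lattice cubes meet $D$. Each contains a Poisson number of points with mean at most $\delta$. So with high probability none contains more than $4\log M\leq e^{2n}$ points. We work on this event, where the Schur test gives $\|S_D\|\leq e^{Cn}$.

Let $\ell=e^{n^2}$. Taking products of one-dimensional cosine bumps, choose real functions $\chi_i$, supported in cubes $Q_i$ of side $2\ell$ centered on $\ell\mathbb Z^{2n}$, such that
\[
\sum_i\chi_i^2=1,\qquad\sum_i|\chi_i(z)-\chi_i(w)|^2\leq C|z-w|^2\ell^{-2}.
\]
Let $W_i$ be the spectral subspace of $P'T_{Q_i}P'$ for the eigenvalues that are at least $\ell^{-2}$. Then $\dim W_i\leq\ell^2\vol(Q_i)\leq e^{3n^3}$. At most $M^3$ of the cubes $Q_i$ meet $D$, and these give the subspaces in the statement.

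Let $F\in V$ be a unit eigenvector for $\lmin(S)$, so that $\ip F{S_DF}\leq\lmin(S)$. Put $F_i=T_{\chi_i}F$. The reproducing formula gives
\[
\ip{\varphi_z}{F_i}-\chi_i(z)\ip{\varphi_z}F=\int(\chi_i(w)-\chi_i(z))\ip{\varphi_z}{\varphi_w}\ip{\varphi_w}F\,d\vol(w).
\]
By Cauchy-Schwarz, the sum over $i$ of the squared moduli is at most $C^n\ell^{-2}\int e^{-|z-w|^2/2}u_F(w)\,d\vol(w)$. Integrating over $z\in D$, and separately summing over the points in $D$ with weights $1/\omega\leq n$, we get
\begin{equation}\label{eq:IMS}
\sum_{Q_i\cap D\neq\emptyset}\|F_i\|^2\geq1-o(1),\qquad\Big(\sum_i\ip{F_i}{S_DF_i}\Big)^{1/2}\leq\lmin(S)^{1/2}+o(1).
\end{equation}

It remains to move $F_i$ into $W_i$. Let $\tilde\chi_i(z)$ be the average of $\chi_i(e^{\sqrt{-1}s}z)$ against a Jackson kernel. This kernel is a probability density on $[-\pi,\pi]$ which is a trigonometric polynomial of degree at most $J$, with first absolute moment at most $C/J$. The operator $T_{\tilde\chi_i}$ raises degrees by at most $J$, so $T_{\tilde\chi_i}F\in V'$. Hence
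\[
\sum_i\|(I-P')F_i\|^2\leq\sum_i\int|\chi_i-\tilde\chi_i|^2u_F\,d\vol\leq\frac C{\ell^2J^2}\int|z|^2u_F\,d\vol\leq\frac{C(k+n)}{\ell^2J^2}\leq\frac{Cn^4}{\ell^2}.
\]
A unit vector $w\in V'$ orthogonal to $W_i$ has $\int_{Q_i}u_w\,d\vol\leq\ell^{-2}$, so $|\ip w{F_i}|^2\leq\ell^{-2}\int\chi_i^2u_F\,d\vol$. Altogether, $\sum_i\|F_i-P_{W_i}F_i\|^2\leq Cn^4\ell^{-2}$. Since $\|S_D\|\leq e^{Cn}$, both bounds in (\ref{eq:IMS}) hold with $P_{W_i}F_i$ in place of $F_i$. The lemma follows.
\end{proof}

\subsection{The limit of the smallest eigenvalue}

\begin{theorem}\label{thm:min}
Let $M\to\infty$, $L/M\to\delta\in(1,\infty)$ and $(\log\log M-n)/\sqrt n\to x\in[-\infty,\infty]$. Put $b=\max\{\Phi(x),\delta^{-1/2}\}$. Then, in probability,
\[
\lmin(G)\to(1-b)\Big(1-\frac1{\delta b}\Big).
\]
\end{theorem}
\begin{proof}
We show that $\lmin(S)\to(1-b)(\delta-1/b)$. Note that $x<\infty$ forces $n\to\infty$.

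{\it Lower bound.} We may assume that $x<\infty$. By passing to subsequences, we may treat $k<n^6$ and $k\geq n^6$ separately.

If $k<n^6$, then $x=-\infty$. Apply Lemma \ref{lem:barrier} with $y_z=\psi_z$, $\nu=\mu$, $\alpha=1$, $A_0=1/m$ and $m=1/(\sqrt\delta-1)$. By (\ref{eq:poly}), the failure probability tends to zero. This gives $\lmin(S)\geq(\sqrt\delta-1)^2-C\eta$ for every fixed $\eta$.

If $k\geq n^6$, apply Proposition \ref{prop:LD} and Lemma \ref{lem:loc} with any real $x'>x$ in place of $x$. A union bound over the subspaces gives $\lmin(S)\geq\frac\delta{1+m}-\frac1m-o(1)$ in probability, whenever $m(\delta\Phi(x')-1)<1$. Letting $x'\downarrow x$, we may take any $m<1/(\delta b-1)$. As $m\uparrow1/(\delta b-1)$, the bound tends to $(1-b)(\delta-1/b)$.

{\it Upper bound.} If $\Phi(x)\leq\delta^{-1/2}$, use Proposition \ref{prop:iso} with $\Omega$ empty. Otherwise fix a real $s<x$ with $\Phi(s)>\delta^{-1/2}$, and let $r^2=n+s\sqrt n$. If $x=\infty$, take $s>0$.

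Choose a maximal $2r$-separated set of centers $w_i$ in $\{|w|\leq\sqrt k/2\}$, and let $\Omega_i$ be the open ball of radius $r$ about $w_i$. We have $n\leq2\log\log M$ and $(k+1)^n\geq M$. So the number of these disjoint balls is at least
\[
(k/16r^2)^n\geq(k+1)^{n/2}\geq M^{1/2}.
\]
Each has $\mu(\Omega_i)\leq\vol(\Omega_i)\leq e^{n+s\sqrt n}=o(\log M)$. The balls are therefore empty independently, each with probability $M^{-o(1)}$. Their number $N$ of empty members satisfies $\E N\to\infty$, and $N\geq\frac12\E N$ with high probability. For any event $E$, it follows that
\begin{equation}\label{eq:hole}
\PP(E)\leq\frac{2\E[N\mathbf 1_E]}{\E N}+o(1)\leq2\max_i\PP(E\mid\Omega_i\text{ is empty})+o(1).
\end{equation}
Given that $\Omega_i$ is empty, $S$ has the law of $S^{\Omega_i}$. Also $T_{\Omega_i}\varphi_{w_i}=\PP(\Gamma_n\leq r^2)\varphi_{w_i}$, and $\psi_{w_i}-\varphi_{w_i}\to0$ uniformly by (\ref{eq:bulk}).

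If $x=\infty$, then $\E\ip{\psi_{w_i}}{S^{\Omega_i}\psi_{w_i}}\leq\delta s^{-2}+o(1)$ by Chebyshev's inequality. Since $s$ is arbitrarily large, (\ref{eq:hole}) gives $\lmin(S)\to0$.

If $x<\infty$, then Proposition \ref{prop:iso} applies to $\psi_{w_i}$ with $\beta=\Phi(s)$, along any sequence of indices $i$. The function (\ref{eq:transform}) has a pole where $m=1/(\delta\beta-1)$, which is less than $1/(\sqrt\delta-1)$. By (\ref{eq:MP}), the pole is at $-\tau=(1-\beta)(\delta-1/\beta)$. The support of the limiting measure cannot lie strictly to the right of this number, since its transform would then be analytic there. By (\ref{eq:hole}), $\lmin(S)\leq(1-\beta)(\delta-1/\beta)+o(1)$ in probability. Now let $s\uparrow x$.
\end{proof}

\begin{corollary}\label{cor:ls}
In Theorem \ref{thm:min}, suppose that $x<\infty$, and let $\lambda>0$ be smaller than the limit. Then the event $E=\{G\geq\lambda\}$ has probability tending to one. For every $F\in\calF$, the weighted least squares approximation $\hat F\in V$ satisfies
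\[
\E\big[\|F-\hat F\|^2\mathbf 1_E\big]\leq\Big(1+\frac M{L\lambda^2}\Big)\|F-PF\|^2 .
\]
\end{corollary}
\begin{proof}
This is the argument of \cite{CM}. The coefficient vector of $\hat F-PF$ is $G^{-1}\xi$, where $\xi$ is the first sum in (\ref{eq:G}) applied to $F-PF$. The summands are centered, so $\E|\xi|^2=\frac ML\|F-PF\|^2$.
\end{proof}

\section{The Largest Eigenvalue and the Polynomial Thresholds}

\subsection{Clusters of probes}
In this subsection we assume that $\log k/\log(n+1)\to\gamma<\infty$. Then $n\to\infty$ and (\ref{eq:poly}) holds. Put
\[
j=\max\{1,\lfloor\gamma\rfloor\},\qquad\kappa=\max\{j,1+\sqrt\delta\},\qquad\epsilon=h^{-3}.
\]
Call $z$ and $w$ \emph{adjacent} if $|\ip{\psi_z}{\psi_w}|>\epsilon$. A \emph{cluster} is a connected component of the resulting graph on the points of $\Pi$. Let $p=\sup_z\mu\{w:w\text{ is adjacent to }z\}$.

\begin{lemma}\label{lem:cluster}
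We have $p\leq h^{-(1-o(1))h}$. With high probability, every cluster has at most $j$ points.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:moment}, $p\leq\epsilon^{-2q}(qk+1)^qq^{-h}$. The first claim follows by taking $q=\lfloor h^{1-c}\rfloor$ with $c>0$ arbitrarily small.

A cluster with more than $j$ points contains a tree on $j+1$ points. The expected number of such trees is at most $CMp^j$. If $\gamma\leq1$, then $\log M=o(h\log h)$. If $\gamma>1$, then $h\sim n$ and $\log M\sim(\gamma-1)n\log n$, while $\gamma-1<j$. In both cases $Mp^j\to0$.
\end{proof}

\begin{proposition}\label{prop:upper}
In probability, $\lmax(S)\leq\kappa+\delta\kappa/(\kappa-1)+o(1)$.
\end{proposition}
\begin{proof}
{\it Step 1: Leaders.} The \emph{leader} of a cluster is its earliest point. Give it the mark $s=1$ if the cluster is a single point, and $s=j$ otherwise. Let $S^*=\sum s\,\psi_z\psi_z^*$, summed over the leaders. It suffices to bound $S^*$ with high probability. Indeed, order each cluster $\mathcal C$ by time. For $i=1,\dots,j!$, form the analogue of $S^*$ from the point of rank $i$ modulo $|\mathcal C|$ in each cluster. Each of these $j!$ matrices has the law of $S^*$. When all clusters have at most $j$ points, their average dominates $S$.

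We reveal $\Pi$ in time order, and when a leader arrives we reveal its whole cluster at once. Let $\mathcal U_t$ be the set of locations adjacent to no point revealed before time $t$. The unexplored part of $\Pi$ is a Poisson process on $[t,\delta]\times\mathcal U_t$. So leaders arrive with intensity $\mathbf 1_{\mathcal U_t}dt\,d\mu$. The conditional probability that an arriving leader is not isolated is at most $\delta p=o(1)$. Distinct leaders are not adjacent.

{\it Step 2: The barrier.} Fix $0<m<m_1<1/\kappa$, and put $g_s=s/(1-sm_1)$ for $s\in\{1,j\}$. Since $m_1<1/(1+\sqrt\delta)$, we can fix $\bar g>g_1$, as close to $g_1$ as we wish, with $\delta m_1^2\bar g^2<1$. The function
\[
y(t)=(m_1^{-2}-\bar g^2t)^{-1}
\]
is bounded on $[0,\delta]$ and satisfies $\dot y=\bar g^2y^2$.

We define a positive matrix process $R_t$ with $R_0=m$. Write
\[
X_t(z,w)=\ip{\psi_z}{R_t\psi_w},\qquad Y_t(z)=\|R_t\psi_z\|^2 .
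\]
A leader $\zeta$ arriving at time $t$ is \emph{accepted} if $Y_{t-}(\zeta)\leq y(t)$. In that case $R$ increases by $U=g_sR\psi_\zeta\psi_\zeta^*R$, and $\|U\|\leq C$. Between arrivals, let
\[
\dot R=-R(B_t+\epsilon^2)R,\qquad B_t=\int_{\mathcal U_t}\mathbf 1_{\{Y_t(\zeta)\leq y(t)\}}\,\E_{t,\zeta}[g_s]\,\psi_\zeta\psi_\zeta^*\,d\mu(\zeta),
\]
where $\E_{t,\zeta}$ averages over the conditional law of the mark. Thus $RBR$ is the compensator rate of the jumps. For large $n$ we have $\E_{t,\zeta}[g_s^2]\leq\bar g^2$, and so $B_t\leq\bar g$.

The inverse $R^{-1}$ has derivative $B+\epsilon^2$. At an accepted leader it decreases by $\psi_\zeta\psi_\zeta^*/(g_s^{-1}+X(\zeta,\zeta))$, and this coefficient is at least $s$ if $X(\zeta,\zeta)\leq m_1$. We will prove that, with high probability,
\begin{equation}\label{eq:goal}
\text{every leader $\zeta$ is accepted and has $X(\zeta,\zeta)\leq m_1$ just before its arrival.}
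\end{equation}
Positivity of $R_\delta^{-1}$ then gives $S^*\leq1/m+\delta(\bar g+\epsilon^2)$. Letting $\bar g\downarrow g_1$ and $m,m_1\uparrow1/\kappa$ proves the proposition.

{\it Step 3: A crude norm bound.} Let $\theta=c\epsilon^2$ with $c$ small. By the Golden-Thompson inequality, the total drift of $\tr e^{\theta R}$ is at most
\[
\theta\tr\big[e^{\theta R}(C\theta RBR-\epsilon^2R^2)\big]\leq0 .
\]
Let $\sigma$ be the first time at which $\|R\|\geq h^9$. Then $\PP(\sigma\leq\delta)\leq CMe^{-ch^3}\to0$.

{\it Step 4: Fixed test points.} Fix $z,w\in\C^n$, possibly equal. Call the jump at $\zeta$ \emph{small} for $(z,w)$ if $|X(z,\zeta)|\leq\epsilon$ and $|X(w,\zeta)|\leq\epsilon$ just before it. Let $\sigma_z$ be the first time at which $Y_t(z)\geq y(t)$. The jumps are
\begin{align*}
\Delta X(z,w)&=g_sX(z,\zeta)X(\zeta,w),\\
\Delta Y(z)&=2g_s\operatorname{Re}\big[\ip{R\psi_z}{R\psi_\zeta}X(\zeta,z)\big]+g_s^2Y(\zeta)|X(z,\zeta)|^2 .
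\end{align*}
Let $N^{z,w}$ be the compensated sum of the small jumps of $X(z,w)$, stopped at $\sigma$. Let $N^z$ be the compensated sum of those jumps of $Y(z)/y$ that are small for $(z,z)$, stopped at $\sigma\wedge\sigma_z$. The jumps of these martingales are at most $C\epsilon^2$ and $C\epsilon$, respectively. By Cauchy-Schwarz, their predictable quadratic variations are at most $a_2h^C\leq e^{-h/3}$. Freedman's inequality shows that, except with probability $Ce^{-ch^3}$,
\begin{equation}\label{eq:mart}
\sup_t|N_t^{z,w}|\leq\frac\epsilon4,\qquad\sup_t|N_t^z|\leq\frac12\Big(1-\frac{m^2}{m_1^2}\Big).
\end{equation}
Before $\sigma$, the jumps that are not small have total rate at most $2a_2\|R\|^4\epsilon^{-4}$. Their compensators are therefore at most $a_2h^C=o(\epsilon^2)$.

The total drift of $X(z,w)$ is $-\epsilon^2\ip{R\psi_z}{R\psi_w}$. For $Y(z)$, the compensator of the first term of $\Delta Y$ is cancelled by the motion $-RBR$, and the motion $-\epsilon^2R^2$ decreases $Y$. So the total drift of $Y(z)$ is at most $\bar g^2y(t)Y(z)$, and that of $Y(z)/y$ is nonpositive.

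We obtain two estimates, valid as long as all jumps have been small for $(z,z)$ and $(z,w)$, respectively:
\begin{align}
Y_t(z)/y(t)&\leq m^2/m_1^2+N_t^z+o(1)&&\text{for }t\leq\sigma\wedge\sigma_z,\label{eq:Y}\\
|X_t(z,w)-m\ip{\psi_z}{\psi_w}|&\leq|N_t^{z,w}|+O(\epsilon^2)&&\text{for }t\leq\sigma\wedge\sigma_z\wedge\sigma_w.\label{eq:X}
\end{align}

{\it Step 5: Induction over the leaders.} If one or two points inserted into $\Pi$ are leaders of the enlarged configuration, then they do not affect the exploration before the first of their arrival times. We also have $M^2e^{-ch^3}\to0$. By the Mecke formula, with high probability (\ref{eq:mart}) holds for every leader and every pair of leaders, up to the time just before the first of them arrives. Assume this, and assume that $\sigma>\delta$.

We claim that just before a leader $\zeta$ arrives, $|X(\zeta,w)|\leq\epsilon$ for every later leader $w$. Suppose that the claim holds for all leaders earlier than $\zeta$. Then all jumps so far have been small for all pairs of remaining leaders. By (\ref{eq:mart}) and (\ref{eq:Y}), the ratio $Y(z)/y$ has stayed below a constant less than one for each remaining leader $z$. In particular, $\zeta$ is accepted. Since $m<1/2$, (\ref{eq:X}) gives
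\[
X(\zeta,\zeta)\leq m+\epsilon\leq m_1,\qquad|X(\zeta,w)|\leq m\epsilon+\epsilon/4+O(\epsilon^2)\leq\epsilon .
\]
This proves the claim and (\ref{eq:goal}).
\end{proof}

\subsection{The limit of the largest eigenvalue}

\begin{theorem}\label{thm:max}
Let $M\to\infty$, $L/M\to\delta\in(1,\infty)$ and $\log k/\log(n+1)\to\gamma\in[0,\infty]$. Suppose that $\gamma$ is finite and is not an integer greater than $1+\sqrt\delta$. Then, in probability,
\[
\lmax(G)\to\frac\kappa\delta+\frac\kappa{\kappa-1},\qquad\kappa=\max\{\lfloor\gamma\rfloor,1+\sqrt\delta\}.
\]
If $\gamma=\infty$, then $\lmax(G)\to\infty$ in probability.
\end{theorem}
\begin{proof}
Proposition \ref{prop:upper} gives the upper bound. For finite $\gamma$, Proposition \ref{prop:iso} gives $\lmax(S)\geq(1+\sqrt\delta)^2-o(1)$ in probability. It remains to produce an outlier for each integer $j$ with $1+\sqrt\delta<j<\gamma$.

Fix $\delta'\in(1,\delta)$ and put $r=1/\log k$. The set $\{|z|^2\leq k/2\}$ contains at least $k^n$ disjoint balls of radius $r$. By (\ref{eq:bulk}), each has $\mu$-measure at least $r^{2n}/(2\,n!)$. The expected number of these balls that receive at least $j$ points during $(\delta',\delta]$ is at least
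\[
c\,k^n\big(r^{2n}/n!\big)^j\geq c\exp\big(n(\log k-j\log n-2j\log\log k)\big)\to\infty .
\]
By independence, there is such a ball with high probability. Let $w$ be the center of the first one. By (\ref{eq:bulk}),
\[
S\geq S'+j\psi_w\psi_w^*-o(1),
\]
where $S'$ is formed from the points with $t\leq\delta'$ and is independent of $w$. If $\gamma=\infty$, then $j$ is arbitrary, and the proof is complete.

If $\gamma<\infty$, fix $\lambda$ with $(1+\sqrt{\delta'})^2<\lambda<j+\delta'j/(j-1)$. By (\ref{eq:MP}), $\int(\lambda-s)^{-1}d\nu_{\delta'}(s)>1/j$. On the other hand, $S'+j\psi_w\psi_w^*<\lambda$ implies
\[
S'<\lambda\quad\text{and}\quad\ip{\psi_w}{(\lambda-S')^{-1}\psi_w}<1/j .
\]
Choose a bounded continuous function that is at most $(\lambda-s)^{-1}$ on $[0,\lambda)$ and equals it on the support of $\nu_{\delta'}$. Proposition \ref{prop:iso}, tested against this function, shows that the displayed event has probability tending to zero. Let $\lambda$ increase to its upper limit, then let $\delta'\uparrow\delta$, and take $j=\lfloor\gamma\rfloor$.
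\end{proof}

\begin{corollary}\label{cor:enc}
Under the hypotheses of Theorem \ref{thm:max}, the encoder (\ref{eq:G}) satisfies
\[
\sup_{|\mathbf c|=1}|\hat{\mathbf c}-\mathbf c|\to\frac\kappa\delta+\frac1{\kappa-1}
\]
in probability, where the limit is infinite if $\gamma=\infty$.
\end{corollary}
\begin{proof}
The supremum equals $\max\{\lmax(G)-1,1-\lmin(G)\}$. For finite $\gamma$, the limit of the first term is at least $2\delta^{-1/2}+\delta^{-1}$. The second tends to $2\delta^{-1/2}-\delta^{-1}$ by Theorem \ref{thm:min}.
\end{proof}

\begin{remark}
Since the Segal-Bargmann transform is unitary, this is also the worst relative $L^2(\R^n)$ error over Hermite expansions of degree at most $k$ with complex coefficients. It is always more than twice the fixed-input bound $\delta^{-1/2}$, and no choice of the parameter $a$ changes it.
\end{remark}

\begin{remark}
If $\gamma$ is an integer above $1+\sqrt\delta$, the proof places $\lmax(G)$ asymptotically between the two neighboring steps. We have not determined how it passes from one to the other. Our results concern the independent probes of \cite[\S5]{XCKB}. The conjugate pairs used in the algorithms of \cite[\S4]{XCKB} are not treated.
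\end{remark}

\section{Appendix: Proof of the Moment Estimate}
\begin{proof}[Proof of Lemma \ref{lem:moment}]
Let $K(u)=\sum_{i\leq k}u^i/i!$, and let $F\in V$ be a unit vector. Write $F^q=\sum_{d\leq qk}H_d$, with $H_d$ homogeneous of degree $d$. The right half of (\ref{eq:carlen}) says that $\sum_dq^{-d}\|H_d\|^2\leq1$. In polar coordinates,
\[
\int|\ip{\psi_z}F|^{2q}d\mu=\int|F|^{2q}K(|z|^2)^{1-q}e^{-|z|^2}d\vol=\sum_d\|H_d\|^2\,\E K(\Gamma_{n+d})^{1-q}.
\]
It therefore suffices to bound $q^d\,\E K(\Gamma_{n+d})^{1-q}$ for each $d\leq qk$.

Put $N=n+d-1$. Let $i_1+\dots+i_q=N$ with nonnegative integers and $i_1,\dots,i_{q-1}\leq k$. Since $K(u)^{q-1}\geq\prod_{r<q}u^{i_r}/i_r!$, we have
\[
\E K(\Gamma_{N+1})^{1-q}\leq\frac{i_1!\cdots i_q!}{N!}.
\]
Split $N_0=\min\{N,qk\}$ as evenly as possible into $q$ parts, each of which is then at most $k$. The corresponding multinomial coefficient is the largest one, so it is at least $q^{N_0}(qk+1)^{-q}$. Add the remaining $N-N_0\leq n-1$ units to $i_q$. This multiplies the coefficient by $\prod_{s=1}^{N-N_0}\frac{qk+s}{k+s}$. Every factor $\frac{qk+s}{k+s}$ is at most $q$, and so
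\[
q^d\,\E K(\Gamma_{n+d})^{1-q}\leq(qk+1)^q\prod_{s=1}^{n-1}\frac{k+s}{qk+s}.
\]
Finally, $\frac{qk+s}{k+s}=1+(q-1)\frac k{k+s}\geq q^{k/(k+s)}$ by convexity. The product is therefore at most $q^{-h}$.
\end{proof}

\end{document}
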